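# Lowering the Exponent of Lewis Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fazel, Lee, Padmanabhan, and Sidford showed that $\ell_p$ Lewis weights with $p>2$ can be computed to high precision from a few computations of leverage scores, the Lewis weights of exponent $2$. We ask what it costs to move the exponent in the other direction. For all $0<p<q$, with $\kappa=q/p$, we compute $\epsilon$-approximate $\ell_p$ Lewis weights of $\mathbf A$ from the $\ell_q$ Lewis weights of $\widetilde O(\kappa)+O(\sqrt\kappa\log(1/\epsilon))$ row rescalings of $\mathbf A$. Their reduction is therefore reversible, and all constant exponents are equally hard up to polylogarithmic factors. For $p\le2$, randomization reduces the first term to $\widetilde O(\kappa^{3/4})$. With $q=2$, this improves the $1/p$ dependence of the Cohen–Peng iteration to $p^{-3/4}$. Randomization is necessary: given leverage scores of inverse-polynomial relative accuracy, deterministic algorithms need $\widetilde\Omega(1/p)$ computations. Randomized algorithms need $\widetilde\Omega(p^{-1/2})$.

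## 1 Introduction to Reductions Between Lewis Weights

We study how Lewis weights of one exponent can be computed from those of another. Throughout, $\mathbf A\in\mathbb R^{m\times n}$ has rank $n$ and nonzero rows $a_1,\dots,a_m$.

**Definition 1** ([Lew78, CP15]). For $p\in(0,\infty)$, the vector $\mathcal L_p(\mathbf A)$ of $\ell_p$ Lewis weights is the unique $w\in\mathbb R^m_{>0}$ with
$$w_i^{2/p}=a_i^\top(\mathbf A^\top\mathbf W^{1-2/p}\mathbf A)^{-1}a_i\qquad\text{for all } i\in[m],$$
where $\mathbf W=\mathrm{Diag}(w)$. The leverage scores of $\mathbf A$ are $\mathcal L_2(\mathbf A)$.

**Motivation.** The algorithm of [FLPS22] sees $\mathbf A$ only through the vectors $\mathcal L_2(\mathbf D\mathbf A)$ for diagonal $\mathbf D$. It thus *raises* the exponent of a black box from $2$ to $p$. Two questions about this result both concern *lowering* the exponent.

First, is the number of leverage score computations the right unit of cost? If some exponent $q>2$ were much easier than $2$, the reduction would be wasteful. An $\ell_q$ computation does return the leverage scores of a rescaling of $\mathbf A$. However, the rescaling depends on the answer, and it is not obvious how to steer it to a prescribed value.

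Second, the iteration count of [CP15] contains the factor $1/(1-|1-p/2|)$, which has poles at $p=4$ and $p=0$. By [FLPS22], the pole at $4$ is an artifact of the method. Is the pole at $0$ one too?

**Our Goal.** For positive vectors, let $\mathrm{dist}(v,w)=\|\log v-\log w\|_\infty$. We call $v$ an *$\epsilon$-approximation* of $w$ if $\mathrm{dist}(v,w)\le\epsilon$. A *$\delta$-accurate $\ell_q$ oracle* takes a positive diagonal $\mathbf D$ and returns an arbitrary $\delta$-approximation of $\mathcal L_q(\mathbf D\mathbf A)$.

For $p<q$, we want an $\epsilon$-approximation of $\overline w=\mathcal L_p(\mathbf A)$ from few oracle calls and no other access to $\mathbf A$. We write
$$\kappa=q/p,\qquad L=\log\big(2m(1+p)\kappa\big),$$
and $\widetilde O,\widetilde\Omega$ hide powers of $L$.

**Prior Results.** The reductions we know of all have $q=2$. For $p\ge4$, the factor $p^3$ in [FLPS22] was reduced to $p^2$ by Gribling, Sidford, and Zhang [GSZ26]. It was then reduced to $p$ by Padmanabhan [Pad26], who also reports independent work of Chen. For $p<2$, the best bound has remained the $O(p^{-1}\log(\log m/\epsilon))$ of Cohen and Peng [CP15]. We know of no reduction from leverage scores to an oracle with $q>2$, and of no lower bound as $p\to0$.

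### 1.1 Our Contribution

In the next two theorems, $\epsilon\in(0,1/2)$ and the oracle is $\delta$-accurate with $\delta\le(\epsilon e^{-L})^C$, for an absolute constant $C$. Both algorithms perform $O(m)$ real operations per call, counting exponentials and logarithms.

**Theorem 1** (Main Theorem (Deterministic)). *For all $0<p<q$, an $\epsilon$-approximation of $\mathcal L_p(\mathbf A)$ can be computed deterministically with $O(\kappa L^2+\sqrt\kappa\log(1/\epsilon))$ calls to an $\ell_q$ oracle.*

**Theorem 2** (Main Theorem (Randomized)). *If also $p\le2$, then $\widetilde O(\kappa^{3/4})+O(\sqrt\kappa\log(1/\epsilon))$ calls suffice, with success probability at least $1-1/(10m)$. So do $\widetilde O(\sqrt\kappa/\epsilon)$ calls.*

The case $p=2$ answers the first question. The following lower bounds answer the second.

**Theorem 3** (Lower Bounds). *Let $\delta\in(0,1)$ and $p<q$. The following hold already for matrices with $O(\kappa)$ rows. Randomized algorithms are required to succeed with probability $2/3$.*

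*(a) With a $\delta$-accurate leverage score oracle ($q=2$), a deterministic algorithm needs $\Omega\big(p^{-1}/\log\frac{10}{p\delta}\big)$ calls to $\frac15$-approximate $\mathcal L_p(\mathbf A)$, even if $n=2$.*

*(b) With the same oracle, a randomized algorithm needs $\Omega\big((p^{-1}/\log\frac{10}{p\delta})^{1/2}\big)$ calls to $\frac{p}{100}$-approximate $\mathcal L_p(\mathbf A)$.*

*(c) For any $q$, suppose the oracle only guarantees additive error $\delta$ in the $\ell_1$ norm. Then a randomized algorithm needs $\Omega\big(\kappa/\log\frac{4\kappa}{\delta}\big)$ calls to compute $\mathcal L_p(\mathbf A)$ to $\ell_1$ error $1/(100\kappa^2)$.*

Thus the pole at $0$ is real. The Cohen–Peng iteration has the optimal dependence on $p$ among deterministic algorithms, up to logarithms, and randomization beats it by a polynomial factor.

| Source | Oracle | Target | Number of calls |
|---|---|---|---|
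| [FLPS22] | $q=2$ | $p\ge4$ | $O(p^3\log(mp/\epsilon))$ |
| [Pad26] | $q=2$ | $p>2$ | $O(p\log(mp/\epsilon))$ |
| [CP15] | $q=2$ | $p<2$ | $O(\kappa\log(\log m/\epsilon))$ |
| Theorem 1 | any $q$ | $p<q$ | $\widetilde O(\kappa)+O(\sqrt\kappa\log(1/\epsilon))$ |
| Theorem 2 | any $q$ | $p<q$, $p\le2$ | $\widetilde O(\kappa^{3/4})+O(\sqrt\kappa\log(1/\epsilon))$, randomized |
| Theorem 3 | $q=2$ | $p<2$ | $\widetilde\Omega(\kappa)$ deterministic, $\widetilde\Omega(\sqrt\kappa)$ randomized |

*Table 1: Oracle calls needed to compute Lewis weights. The last row takes $\delta=p^{O(1)}$.*

**Remark 1.** We improve on [CP15] once $1/p$ exceeds a polylogarithm of $m$. We do not determine the randomized exponent for $q=2$, which lies between $1/2$ and $3/4$. For large $q$, we prove that the factor $\kappa$ is optimal only for the additive oracles of part (c); see Remark 2. All three lower bounds count calls to an inexact oracle and do not bound running time.

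### 1.2 Overview of Approach

An $\ell_q$ oracle evaluates the gradient $v-w$ of a convex function minimized at $v=\overline w$. Here $v$ is our current guess and $w$ is the oracle's answer. In the variable $\log v$, the curvature lies between $\mathbf V$ and $\mathbf V+\kappa\mathbf W$.

If $w$ stayed comparable to $v$, acceleration would converge in $\widetilde O(\sqrt\kappa)$ steps. However, changing $v_i$ by a constant factor can change $w_i$ by a factor $e^{\Theta(\kappa)}$. A row of tiny true weight can therefore *spike*, receiving weight near $1$ and masking the other rows. Our deterministic lower bound forces such a spike at every call.

**Our Approach.** We identify two situations in which spikes are harmless.

- If the solution is known to within $\rho$ in $\mathrm{dist}$, the large gradient at a spiked coordinate pays for its large curvature. Then $\widetilde O(\kappa\rho+\sqrt\kappa)$ steps suffice.
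- If all weights are at least $1/K$, no weight can grow by more than a factor $K$, since Lewis weights are at most $1$. Then $\widetilde O(\sqrt{\kappa K})$ steps suffice.

Row sampling puts us in the second situation at the price of an error $\rho\approx K^{-1/2}$. The first then removes this error. Taking $K\approx\sqrt\kappa$ balances the two costs at $\kappa^{3/4}$.

### 1.3 Applications and Related Work

**Equivalence of exponents.** In Appendix C we combine Theorem 1 with reductions that raise the exponent.

**Corollary 1.** *For all constants $p,q>0$, an $\epsilon$-approximation of $\mathcal L_p(\mathbf A)$ can be computed with $\log^{O(1)}(m/\epsilon)$ calls to an $(\epsilon/m)^{O(1)}$-accurate $\ell_q$ oracle.*

Our reductions only rescale rows. Hence, on any class of matrices closed under rescaling, all constant exponents have the same high-precision work and depth up to polylogarithmic factors. For example, computing the Lewis weights of a weighted graph is as hard as computing the effective resistances of its edges.

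**Forster transforms.** The limit $p\to0$ corresponds to radial isotropic position. Gradient methods [AKS20] and Newton methods [JLT25] for that problem have bounds that depend on the conditioning of $\mathbf A$. Our bounds hold for every $\mathbf A$.

**Sources of our techniques.** Convexity of our objective comes from the Ball–Barthe inequality [Bar98]. According to [Pad26], Chen used this inequality for $q=2<p$. Our accelerated scheme is Nesterov's method in the form of [AT06], and its treatment of spikes is in the spirit of gradient truncation [AO19]. Repeated sampling follows [CLM+15, CP15], and homotopy in the exponent follows [LS19].

Theorem 3(a) is related to the failure of acceleration in the hyperbolic plane [HM21, CB22], and Theorem 3(c) to its failure in $\ell_\infty$ [GN15]. Those results concern general convex functions and do not imply ours.

### 1.4 Notation and Preliminaries

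Scalar operations on vectors act entrywise, and the boldface capital of a vector is its diagonal matrix. For $\mathbf N\succ0$, define
$$\tau_i(\mathbf N)=a_i^\top\mathbf Na_i,\qquad u_i=\frac{\mathbf N^{1/2}a_i}{\sqrt{\tau_i(\mathbf N)}},\qquad \mathbf Z(t,\mathbf N)=\sum_it_iu_iu_i^\top .$$
The $u_i$ are unit vectors and are unchanged by rescaling rows. For $w=\mathcal L_p(\mathbf A)$, the *Lewis matrix* $\mathbf M=(\mathbf A^\top\mathbf W^{1-2/p}\mathbf A)^{-1}$ satisfies
$$w=\tau(\mathbf M)^{p/2},\qquad \mathbf Z(w,\mathbf M)=\mathbf I. \tag{1.1}$$
In particular, $w_i\le1$ and $\sum_iw_i=n$.

**Fact 1** ([CP15, Lemma 5.3], [FLPS22, Lemma 14]). *Let $S=1$ if $p\le2$, and $S=p^2\sqrt n$ otherwise. If $\mathrm{dist}(t,\mathcal L_2(\mathbf T^{1/2-1/p}\mathbf A))\le\alpha$, then $\mathrm{dist}(t,\mathcal L_p(\mathbf A))\le S\alpha$.*

We use this fact in the following form. For $c\in\mathbb R^m_{>0}$ and $t=\tau(\mathbf N)^{p/2}$,
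$$e^{-\alpha}\mathbf I\preceq\mathbf Z(ct,\mathbf N)\preceq e^{\alpha}\mathbf I\quad\Longrightarrow\quad\mathrm{dist}\big(ct,\mathcal L_p(\mathbf C^{1/p}\mathbf A)\big)\le S\alpha. \tag{1.2}$$
For $c=\mathbf 1$, the hypothesis says that $\mathbf A^\top\mathbf T^{1-2/p}\mathbf A$ is within a factor $e^{\alpha}$ of $\mathbf N^{-1}$, so Fact 1 applies. The general case is this case for the matrix $\mathbf C^{1/p}\mathbf A$.

**Fact 2** (Matrix Chernoff [Tro12]). *Let $\mathbf X_i\succeq0$ be independent $n\times n$ matrices with $\sum_i\mathbb E\mathbf X_i=\mathbf I$, each deterministic or of norm at most $R$. For $\alpha\le1$, we have $\Pr[\|\sum_i\mathbf X_i-\mathbf I\|>\alpha]\le2ne^{-\alpha^2/(3R)}$.*

## 2 Our Algorithm

For $y\in\mathbb R^m$, put $v=e^y$. Let $w(y)$ and $\mathbf M(y)$ be the $\ell_q$ Lewis weights and Lewis matrix of $\mathbf V^{1/q-1/p}\mathbf A$. To *query $y$* is to ask the oracle for $w(y)$, and we call its answer $\widetilde w$. We let $\beta$ be an upper bound on $\|\widetilde w-w(y)\|_1$; a $\delta$-accurate oracle allows $\beta=2\delta n$.

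With $k=\kappa-1$, equation (1.1) becomes
$$w(y)=e^{-ky}\,\tau(\mathbf M(y))^{q/2},\qquad\mathbf Z(w(y),\mathbf M(y))=\mathbf I. \tag{2.1}$$
We minimize
$$f(y)=g(y)+\sum_ie^{y_i},\qquad g(y)=\frac1k\Big(n-\frac q2\log\det\mathbf M(y)\Big).$$
Our algorithms never evaluate $f$. The next lemma is proved in Appendix A.

**Lemma 1** (Bounds on the Objective). *The function $g$ is nonincreasing in each coordinate, and $f$ is minimized at $y^*=\log\overline w$. For all $y,s\in\mathbb R^m$,*
$$f(y+s)\ge f(y)+\sum_i\big(v_i(e^{s_i}-1)-\widetilde w_is_i\big)-\beta\|s\|_\infty, \tag{2.2}$$
$$g(y+s)\le g(y)-\langle w(y),s\rangle+\kappa\|s\|_2^2. \tag{2.3}$$
*If $\|s\|_\infty\le1/\kappa$, then also*
$$f(y+s)\le f(y)+\langle v-\widetilde w,s\rangle+\kappa\sum_i(v_i+\widetilde w_i)s_i^2+2\beta. \tag{2.4}$$

A small objective gap says little about coordinates with tiny weight. One more query repairs this. Define
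$$\mathrm{Output}(y)=v^{1-1/\kappa}\,\widetilde w^{1/\kappa}.$$
The next lemma is proved in Appendix B.

**Lemma 2** (Weights from a Near-Minimizer). *Suppose $\max_iy_i\le8$ and $f(y)-f(y^*)\le\xi$, where $\kappa m\xi$ is below a small absolute constant. Then $\mathrm{dist}(\mathrm{Output}(y),\overline w)\le\delta+O(S\sqrt{\kappa m\xi})$.*

We use two minimization procedures. The first needs no starting point. The second takes a box $\Omega=\prod_i[l_i,l_i']$ with all $l_i\le0$, and writes $\mu_i=e^{l_i}$. It has two modes, one for each situation in Section 1.2.

- **Narrow mode.** All sides of $\Omega$ have length at most $\rho\le1$. The step size is $\eta=1/(16\max\{\kappa\rho,\sqrt\kappa\})$.
- **Heavy mode.** All sides have length at most $8$, and for some $\mu_0\in(0,1]$, every $i$ has $l_i=l_i'$ or $\mu_i\ge\mu_0$. The step size is $\eta=\frac12\sqrt{\mu_0/(\kappa+e^8)}$.

> **Algorithm 1: Descent$(\xi)$**
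>
> Set $R=\log(m/\xi)$, $\eta=1/(4\kappa(1+R))$, and $y=0$. Repeat $\lceil2R/\eta\rceil$ times:
> 1. Query $y$, and let $z$ be $\log\widetilde w$ clipped to $[-R,0]^m$.
> 2. Set $y\leftarrow(1-\eta)y+\eta z$.
>
> Return $y$.

> **Algorithm 2: Accelerate$(\Omega,\xi)$**
>
> Set $x=z=l$. Repeat $O(\eta^{-1}\log(m/\xi))$ times:
> 1. Query $y=(1-\eta)x+\eta z$, and put $h=v-\widetilde w$.
> 2. Let $z^+$ be $(1-\eta)z+\eta y-\eta h/\mu$ clipped to $\Omega$. Put $d=\eta(z^+-z)$ and $s=d$.
> 3. In narrow mode only, reset $s_i=2\max\{d_i,0\}$ for every $i$ with $\widetilde w_i>2v_i$.
> 4. Put $x^+=y+s$, and set $(x,z)\leftarrow(x^+,z^+)$.
>
> Return $x$.

### 2.1 Analysis of Descent(·)

**Lemma 3** (Iteration Complexity of Descent). *Let $\xi\le1/3$ and $\beta\le\eta\xi/6$. Then Descent$(\xi)$ makes $O(\kappa\log^2(m/\xi))$ calls and returns $y\le0$ with $f(y)\le f(y^*)+3\xi$.*

*Proof.* The iterates stay in $[-R,0]^m$. Fix one iteration and let $d=z-y$. Each $d_i$ lies between $0$ and $\log(\widetilde w_i/v_i)$, and $|d_i|\le R$. Since $1-e^{-a}\ge a/(1+a)$ for $a\ge0$,
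$$(\widetilde w_i-v_i)d_i\ge\max\{\widetilde w_i,v_i\}\,(1-e^{-|d_i|})\,|d_i|\ge\frac{(v_i+\widetilde w_i)d_i^2}{2(1+R)}.$$
Applying (2.4) with $s=\eta d$ therefore gives
$$f(y+\eta d)\le f(y)-\tfrac\eta2\langle\widetilde w-v,d\rangle+2\beta.$$

Let $y^\circ=\max\{y^*,-R\}$, which lies in $[-R,0]^m$. Because $g$ is nonincreasing, $f(y^\circ)\le f(y^*)+me^{-R}=f(y^*)+\xi$. The point $z$ minimizes $x\mapsto\sum_i(e^{x_i}-\widetilde w_ix_i)$ over this box. So (2.2) and $e^{d_i}-1\ge d_i$ give
$$f(y^\circ)\ge f(y)-\langle\widetilde w-v,d\rangle-\beta R.$$

Thus $E=f(y)-f(y^\circ)$ satisfies $E^+\le(1-\eta/2)E+3\beta$. Initially $E\le m$, because $y^\circ\le0$ implies $g(0)\le g(y^\circ)$. At the end, $E\le me^{-R}+6\beta/\eta\le2\xi$. ∎

**Remark 2.** This proof needs only a nonnegative answer with additive error $\beta$. The proof of Lemma 2 also gives $\|e^y-\overline w\|_1=O(nS\sqrt{\kappa m\xi})$ for small $\xi$. Hence Descent reaches inverse-polynomial $\ell_1$ error with $\widetilde O(\kappa)$ calls to an additive oracle, matching Theorem 3(c).

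## 3 Analysis of Accelerate(·): The Deterministic Algorithm

In this section, $\|x\|_\mu^2=\sum_i\mu_ix_i^2$. We first show that, in either mode, a step makes as much progress as it would on a smooth function.

**Lemma 4** (Outcome of One Step). *All iterates $x,y,z$ lie in $\prod_i[l_i,l_i+8]$, and*
$$f(x^+)\le f(y)+\langle h,d\rangle+\tfrac14\|z^+-z\|_\mu^2+8\beta.$$

*Proof.* In heavy mode, $x^+=(1-\eta)x+\eta z^+$, so all iterates lie in $\Omega$. On $\Omega$ the exponential terms of $f$ have second derivatives at most $e^8$. Hence (2.3) gives
$$f(x^+)\le f(y)+\langle h,d\rangle+8\beta+(\kappa+e^8)\|d\|_2^2.$$
Since $d_i=0$ when $l_i=l_i'$, we have $\|d\|_2^2\le\eta^2\|z^+-z\|_\mu^2/\mu_0$. The choice of $\eta$ finishes this case.

In narrow mode, $x_i^+=(1-\eta)x_i+\eta b_i$. Here $b_i$ is $z_i^+$, or $z_i$, or $2z_i^+-z_i$ with $z_i^+>z_i$. By induction all iterates lie in $\prod_i[l_i,l_i+2\rho]$, so $v_i\le e^2\mu_i$. Also $|d_i|\le\eta\rho\le1/(16\kappa)$, so (2.4) applies to $s$. We bound its $i$th term, $Q_i=h_is_i+\kappa(v_i+\widetilde w_i)s_i^2$.

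If $\widetilde w_i\le2v_i$, then
$$Q_i\le h_id_i+3e^2\kappa\eta^2\mu_i(z_i^+-z_i)^2\le h_id_i+\tfrac14\mu_i(z_i^+-z_i)^2.$$

If $\widetilde w_i>2v_i$, then $h_i<0$ and $v_i+\widetilde w_i\le3|h_i|$. When $d_i\le0$, we have $Q_i=0\le h_id_i$. When $d_i>0$, we have
$$Q_i\le2h_id_i+12\kappa d_i\cdot|h_i|d_i\le h_id_i.$$
Summing over $i$ proves the lemma. ∎

**Lemma 5** (Iteration Complexity of Accelerate). *Let $\xi\le1/3$ and $\beta\le\eta\xi/32$. Then Accelerate$(\Omega,\xi)$ returns $x$ with $f(x)\le\min_\Omega f+\xi$.*

*Proof.* Fix $y^\circ\in\Omega$. The point $z^+$ minimizes over $\Omega$ the function
$$\eta\langle h,\cdot\rangle+\tfrac\eta2\|\cdot-y\|_\mu^2+\tfrac{1-\eta}2\|\cdot-z\|_\mu^2,$$
which is $1$-strongly convex in $\|\cdot\|_\mu$. Since $\eta\le1/2$, it follows that
$$\eta\langle h,z^+\rangle+\tfrac14\|z^+-z\|_\mu^2\le\eta\langle h,y^\circ\rangle+\tfrac\eta2\|y^\circ-y\|_\mu^2+\tfrac{1-\eta}2\|y^\circ-z\|_\mu^2-\tfrac12\|y^\circ-z^+\|_\mu^2.$$
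Both $y$ and $y^\circ$ are at least $l$, so (2.2) gives
$$f(y)+\langle h,x-y\rangle\le f(x)+8\beta,$$
$$f(y)+\langle h,y^\circ-y\rangle+\tfrac12\|y^\circ-y\|_\mu^2\le f(y^\circ)+8\beta.$$

Write $d=(1-\eta)(x-y)+\eta(z^+-y)$ in Lemma 4 and insert these three inequalities. The potential $E=f(x)-f(y^\circ)+\frac12\|z-y^\circ\|_\mu^2$ then satisfies
$$E^+\le(1-\eta)E+16\beta.$$
Initially $E=O(m)$, by (2.2) with the exact $w(l)$ and because $\mu_i\le1$. After $O(\eta^{-1}\log(m/\xi))$ steps, $E\le\xi/2+16\beta/\eta\le\xi$. ∎

From here on, every $\xi$ and $\eta$ we use is at least $(\epsilon e^{-L})^{O(1)}$. Our assumption on $\delta$ therefore implies the conditions on $\beta$ in Lemmas 3 and 5.

**Corollary 2** (Warm Start). *Given $t$ with $\mathrm{dist}(t,\overline w)\le\rho/2\le1/2$, we can $\eps$-approximate $\overline w$ with $O((\kappa\rho+\sqrt\kappa)(L+\log(1/\epsilon)))$ calls.*

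*Proof.* The box with center $\log t$ and side $\rho$ contains $y^*$. Run Accelerate on it in narrow mode, with $\xi$ a small constant times $\epsilon^2/(\kappa mS^2)$, and apply Lemma 2. ∎

### 3.1 Proof of Main Theorem (Deterministic)

*Proof of Theorem 1.* Run Descent with $\xi$ a small constant times $1/(\kappa^2mS^2)$. This takes $O(\kappa L^2)$ calls. By Lemmas 2 and 3, applying Output to the result gives a $\frac12\kappa^{-1/2}$-approximation of $\overline w$. Finish with Corollary 2, taking $\rho=\kappa^{-1/2}$. ∎

## 4 Analysis of Refine(·): The Randomized Algorithm

Now let $p\le2$, so that $S=1$. We replace Descent by a procedure that solves a sampled problem. Rows left out of the sample are kept with a tiny weight, so that the oracle still reports on them. Below, $\chi$ is a failure probability, and $C_1$ and $C_2$ are large absolute constants.

> **Algorithm 3: Refine$(t,\rho)$**
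>
> 1. Set $K=C_1\rho^{-2}\log(2m/\chi)$, $\xi=\rho^2/(C_2\kappa m)$, and $\zeta=\xi/m$.
> 2. Sample each row independently with probability $\pi_i=\min\{1,Kt_i\}$. Put $c_i=1/\pi_i$ if row $i$ is sampled, and $c_i=\zeta$ otherwise.
> 3. Let the $i$th side of $\Omega$ be $[\log(c_it_i)-4,\log(c_it_i)+4]$ if row $i$ is sampled, and the single point $\log(2\zeta)$ otherwise.
> 4. For the matrix $\mathbf C^{1/p}\mathbf A$, compute $x=\mathrm{Accelerate}(\Omega,\xi)$ in heavy mode with $\mu_0=e^{-4}/K$. Return $\mathrm{Output}(x)/c$.

**Lemma 6** (Outcome of Refine). *Suppose $\mathrm{dist}(t,\overline w)\le3$ and $\rho\le1/2$. With probability at least $1-\chi$, Refine$(t,\rho)$ returns a $\rho$-approximation of $\overline w$. It makes $O(\sqrt{\kappa K}\log(m\kappa/\rho))$ calls.*

*Proof.* Let $\mathbf M$ be the $\ell_p$ Lewis matrix of $\mathbf A$. The contribution of the sampled rows to $\mathbf Z(c\overline w,\mathbf M)$ has mean $\mathbf I$ by (1.1). Each random term has norm at most $e^3/K$. By Fact 2, this contribution is within $\rho/8$ of $\mathbf I$ with probability at least $1-\chi$. The other rows add at most $\zeta\mathbf I$, and $\zeta\le\rho/8$. On this event, (1.2) gives
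$$\mathrm{dist}(c\overline w,w')\le\rho/2,\qquad\text{where } w'=\mathcal L_p(\mathbf C^{1/p}\mathbf A).$$

For a sampled row, the $i$th side of $\Omega$ therefore contains $\log w_i'\le0$. Moreover $c_it_i\ge1/K$, so the conditions of heavy mode hold.

For any other row, $w_i'\le2\zeta$. Raising these coordinates of $\log w'$ to $\log(2\zeta)$ gives a point of $\Omega$. Since $g$ is nonincreasing, this increases the objective by at most $2\zeta m=2\xi$.

By Lemma 5, $x$ is within $3\xi$ of the unconstrained minimum. By Lemma 2, $\mathrm{dist}(\mathrm{Output}(x),w')\le\rho/2$. Dividing by $c$ completes the proof. ∎

Refine needs a constant-factor estimate. We obtain one by applying Refine along a short path of problems. The path starts at a problem solved by one oracle call, and every later problem on it has an exponent in $[p,2]$ that is less than $q$. We take $\chi=e^{-C_3L}$ for a large constant $C_3$.

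**Lemma 7** (Initial Estimate). *One oracle call and $O(L^2)$ successful runs of Refine$(\cdot,1/2)$ give a $\frac12$-approximation of $\overline w$. The total number of calls is $\widetilde O(\sqrt\kappa)$.*

*Proof.* Ask the oracle for $w=\mathcal L_q(\mathbf A)$. Let $\widetilde w$ be its answer and $\mathbf M$ the Lewis matrix.

*Reaching exponent $2$, if $q>2$.* For $0\le j\le J=\lceil\log_2m\rceil$, let $b^{(j)}$ be $\widetilde w^{1-2/q}$ clipped to $[2^{-j},1]$, and let $\mathbf H_j=\mathbf A^\top\mathbf B^{(j)}\mathbf A$. Since $\tau_i(\mathbf M)\le1$, we have $\mathbf A^\top\mathbf A\preceq m\mathbf M^{-1}$. Consequently,
$$e^{-\delta}\mathbf M^{-1}\preceq\mathbf H_J\preceq(e^\delta+1)\mathbf M^{-1},\qquad\mathbf H_j\preceq\mathbf H_{j-1}\preceq2\mathbf H_j,\qquad b^{(0)}=\mathbf 1.$$
The leverage scores of $(\mathbf B^{(j)})^{1/2}\mathbf A$ are $b^{(j)}\tau(\mathbf H_j^{-1})$. For $j=J$, the vector $b^{(J)}\widetilde w^{2/q}$ is a $3$-approximation of them. A $\frac12$-approximation for $j$, multiplied by $b^{(j-1)}/b^{(j)}$, is a $3$-approximation for $j-1$. Hence $J+1$ runs of Refine give a $\frac12$-approximation of $\mathcal L_2(\mathbf A)$.

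*Descending from $\min\{q,2\}$ to $p$.* Suppose $t$ is a $\frac12$-approximation of $w^{(r)}=\mathcal L_r(\mathbf A)$, where $r\le2$, and let $\mathbf M_r$ be the Lewis matrix. Let $r'=(1-\gamma)r$ with $0<\gamma\le1/\log_2(4m)$, and put
$$t'=\tau(\mathbf M_r)^{r'/2}=(w^{(r)})^{1-\gamma}.$$
Treating weights above and below $1/m$ separately, and using $m^\gamma\le2$, we get $w_i^{(r)}\le t_i'\le2w_i^{(r)}+2/m$. Thus $\mathbf I\preceq\mathbf Z(t',\mathbf M_r)\preceq4\mathbf I$.

By (1.2), $t^{1-\gamma}$ is within $\log4+\frac12\le3$ of $\mathcal L_{r'}(\mathbf A)$, and Refine restores accuracy $\frac12$. After $O(\log(2m)\log(2\kappa))$ such steps we reach $p$. ∎

### 4.1 Proof of Main Theorem (Randomized)

*Proof of Theorem 2.* Start with Lemma 7, and then run Refine with $\rho=\frac12\kappa^{-1/4}$. This costs $\widetilde O(\kappa^{3/4})$ calls. Corollary 2 with $\rho=\kappa^{-1/4}$ improves the accuracy to $\frac12\kappa^{-1/2}$ in $O(\kappa^{3/4}L)$ calls. A second application, with $\rho=\kappa^{-1/2}$, reaches accuracy $\epsilon$ in $O(\sqrt\kappa(L+\log(1/\epsilon)))$ calls. A union bound over the $O(L^2)$ runs of Refine gives the success probability.

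If $\epsilon\le\kappa^{-1/4}$, this count is already $\widetilde O(\sqrt\kappa/\epsilon)$. Otherwise, follow Lemma 7 by a single run of Refine with $\rho=\epsilon$. ∎

## 5 Lower Bounds

At least one call is always needed. We may therefore assume that each bound claimed in Theorem 3 exceeds a large constant.

### 5.1 Deterministic Algorithms

*Proof of Theorem 3(a).* Let
$$\lambda=p\delta/10,\qquad T=\Big\lfloor\frac1{25p\log(1/\lambda)}\Big\rfloor,\qquad m=10T.$$
Then $\lambda\le1/5$ and $m\lambda\le1$. We use rows $a_i=(1,h_i)$. For a query $\mathbf D=\mathbf C^{1/2}$, the Cauchy–Binet formula gives the leverage scores
$$\sigma_i=\frac{2c_iF_i}{\sum_jc_jF_j},\qquad F_i=\sum_jc_j(h_i-h_j)^2. \tag{5.1}$$

All rows start out *hidden*. At call $r=1,\dots,T$, the adversary picks a hidden row $j^*$ with the largest $c_j$ and *reveals* it by fixing $h_{j^*}=\lambda^r$. It answers with (5.1), computed as if all rows still hidden had $h_i=0$. Let $\widehat F_i$ denote the resulting values of $F_i$.

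We claim this answer is valid for any choice of the hidden $h_i$ in $[0,\lambda^{r+1}]$. A term of $F_i$ pairing a revealed row with a hidden row changes by a factor in $[(1-\lambda)^2,1]$. For hidden $i$, the terms pairing it with other hidden rows total at most
$$mc_{j^*}\lambda^{2r+2}\le m\lambda^2\widehat F_i\le\lambda\widehat F_i.$$
Thus $|\log(F_i/\widehat F_i)|\le3\lambda$, and the answer has error at most $6\lambda\le\delta$ once $p\le1$.

After $T$ calls, $9T$ rows remain hidden. We give two completions consistent with every answer.

In the first, all hidden rows equal $(1,0)$. They have equal Lewis weights, and by (1.1) these sum to at most $1$. Each is therefore at most $10/(9m)$.

In the second, some hidden rows equal $(1,0)$ and the rest equal $(1,\lambda^{T+1})$. Every row is a linear combination of these two vectors with coefficients at most $\lambda^{-T}$ in absolute value. The Lewis weight of a row is the $p$th power of its norm under the Lewis matrix. So no weight exceeds the largest hidden weight by more than a factor $(2\lambda^{-T})^p\le\lambda^{-2Tp}\le e^{2/25}$. The weights sum to $2$, so some hidden row has weight at least $1.8/m$.

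The two weights of this row differ by a factor of at least $1.62>e^{2/5}$. No output is a $\frac15$-approximation in both cases. ∎

### 5.2 Randomized Algorithms

Parts (b) and (c) share a guessing game. Let $\Lambda=\log(4\kappa/\delta)$, and let $b_1,\dots,b_N$ be independent and uniform on $[N]$, where $N\le\kappa$. A query $x\in\mathbb R^N$ defines scores $s_i=\Lambda b_i+x_i$.

An answer lists a set $U\subseteq[N]$ with $|U|\ge2$, together with the scores $s_i$ for $i\in U$. It is *valid* if every score outside $U$ is at most $\theta-\Lambda$, where $\theta$ is the second largest score in $U$. A valid answer satisfies
$$\sum_{i\notin U}e^{s_i}\le\tfrac\delta4e^\theta. \tag{5.2}$$

**Lemma 8** (Guessing Game). *For large $N$, valid answers can be given so that no algorithm making at most $N/300$ queries finds all differences $b_i-b_j$ with probability $2/3$.*

*Proof.* Maintain upper bounds $B_i\ge b_i$, initially $N$. A *test* of $i$ checks whether $b_i=B_i$. If so, $i$ is revealed permanently, and otherwise $B_i$ decreases by one. Given all past tests, the unrevealed $b_i$ are independent and uniform on $[B_i]$. Each test therefore succeeds with probability at least $1/N$.

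To answer $x$, repeatedly test the unrevealed index with the largest value of $\Lambda B_i+x_i$. Stop as soon as the revealed set is a valid $U$. During a query the tested values are nonincreasing. After its second success, all unrevealed values are therefore at most $\theta$, and each index is tested at most once more. A query thus uses at most $3N$ tests in expectation.

By Markov's inequality, with probability at least $9/10$ fewer than $N^2/10$ tests occur in total. With probability $1-o(1)$, at least $N/4$ indices have $b_i\le N/2$. When both events hold, at least $N/20\ge2$ of these indices are tested fewer than $N/2$ times. They remain unrevealed, with $B_i>N/2$.

Whenever two unrevealed indices have $B_i>N/2$, their difference is guessed with conditional probability at most $2/N$. The overall success probability is at most $1/10+o(1)$. ∎

*Proof of Theorem 3(b).* Recall that $k=2/p-1$, and let $N=\lfloor\sqrt{k/(2\Lambda)}\rfloor$. Let the columns of $\mathbf A\in\mathbb R^{N\times(N-1)}$ span the orthogonal complement of $(e^{\Lambda b_i/2})_i$.

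For $\mathbf D=\mathrm{Diag}(e^{-x/2})$, the columns of $\mathbf D\mathbf A$ span the orthogonal complement of $(e^{s_i/2})_i$. Its leverage scores are
$$\sigma_i=\frac{\sum_{j\ne i}e^{s_j}}{\sum_je^{s_j}}.$$
Both sums contain a term from $U$ of size at least $e^\theta$. By (5.2), restricting them to $U$ gives a $\delta$-accurate answer.

It remains to recover the differences $b_i-b_j$ from the output. Let $\lambda_i=1-\overline w_i$, so that $\sum_i\lambda_i=1$. Apply the formula for $\sigma_i$ with $\mathbf D^2=\overline{\mathbf W}^{-k}$. Definition 1 then says that $\lambda_i$ is proportional to $e^{\Lambda b_i}(1-\lambda_i)^k$. Equivalently,
$$\varphi(\lambda_i)-\varphi(\lambda_j)=\Lambda(b_i-b_j),\qquad\varphi(\lambda)=\log\lambda-k\log(1-\lambda).$$
Since $\varphi'\ge k$, we have $|\lambda_i-\lambda_j|\le\Lambda N/k\le1/(2N)$. Hence every $\lambda_i$ lies in $[\frac1{2N},\frac3{2N}]$.

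A $\frac p{100}$-approximation of $\overline w$ gives each $\lambda_i$ to within $p/50\le1/(4N)$. On $[\frac1{4N},\frac12]$ we have $\varphi'\le4N+2k\le12/p$, so it gives each $\varphi(\lambda_i)$ to within $0.24$. Since $\Lambda\ge1$, rounding recovers every $b_i-b_j$. Lemma 8 now shows that $\Omega(N)$ calls are needed. ∎

*Proof of Theorem 3(c).* Let $N=\lfloor\kappa/\Lambda\rfloor$, and let $\mathbf A$ be the single column $(e^{\Lambda b_i/q})_i$. For $\mathbf D=\mathrm{Diag}(e^{x/q})$, the $\ell_q$ weights are $e^{s_i}/\sum_je^{s_j}$. By (5.2), restricting to $U$ and renormalizing incurs $\ell_1$ error at most $\delta$.

The $\ell_p$ weights are proportional to $e^{\Lambda b_i/\kappa}$, and each is at least $1/(e\kappa)$. An $\ell_1$ error of $1/(100\kappa^2)$ determines their logarithms to within $1/(10\kappa)$. It therefore determines every $b_i-b_j$, and Lemma 8 applies. ∎

## Appendix A Technical Proofs: Convexity and Smoothness

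*Proof of Lemma 1.* Fix $y$, and write $w=w(y)$ and $\mathbf M=\mathbf M(y)$. Define
$$G(y,\mathbf N)=\frac1k\Big(\sum_ie^{-ky_i}\tau_i(\mathbf N)^{q/2}-\frac q2\log\det\mathbf N\Big).$$
By (2.1), $g(y)=G(y,\mathbf M)$.

For $\mathbf N\succ0$, put $\mathbf X=\mathbf M^{-1/2}\mathbf N\mathbf M^{-1/2}$. Let $r_i=\tau_i(\mathbf N)/\tau_i(\mathbf M)=u_i^\top\mathbf Xu_i$, where the unit vectors $u_i$ are taken at $\mathbf M$. Jensen's inequality and $\sum_iw_iu_iu_i^\top=\mathbf I$ give the Ball–Barthe inequality
$$\sum_iw_i\log r_i\ge\sum_iw_i\,u_i^\top(\log\mathbf X)u_i=\log\det\mathbf X.$$
Using $e^a-1\ge a$, we obtain
$$G(y+s,\mathbf N)-g(y)=\frac1k\Big(\sum_iw_i\big(e^{-ks_i}r_i^{q/2}-1\big)-\frac q2\log\det\mathbf X\Big)\ge-\langle w,s\rangle.$$
The case $s=0$ shows that $g(y)=\min_{\mathbf N}G(y,\mathbf N)$ for every $y$. Taking $\mathbf N=\mathbf M(y+s)$ for the lower bound and $\mathbf N=\mathbf M$ for the upper bound gives
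$$-\langle w,s\rangle\le g(y+s)-g(y)\le\frac1k\sum_iw_i(e^{-ks_i}-1). \tag{A.1}$$
Thus $g$ is convex, nonincreasing and differentiable, with gradient $-w(y)$.

The left inequality in (A.1) gives (2.2). The right inequality gives (2.4), because $e^a\le1+a+a^2$ for $|a|\le1$. There, replacing $w$ by $\widetilde w$ costs at most $2\beta/\kappa$.

Since $w_i\le1$, the same estimate gives (2.3) whenever $\|s\|_\infty\le1/\kappa$. Adding this to the inequality with $y$ and $y+s$ exchanged yields
$$\langle w(y)-w(y+s),s\rangle\le2\kappa\|s\|_2^2.$$
Subdividing a segment extends this bound to all $s$. Integrating along the segment then gives (2.3) for all $s$.

Finally, $\overline{\mathbf W}^{1/2-1/q}\cdot\overline{\mathbf W}^{1/q-1/p}\mathbf A=\overline{\mathbf W}^{1/2-1/p}\mathbf A$ has leverage scores $\overline w$. By Definition 1, this means $w(y^*)=\overline w$. Hence $\nabla f(y^*)=0$, and $y^*$ minimizes $f$. ∎

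## Appendix B From Objective Gap to Relative Error

*Proof of Lemma 2.* Let $w=w(y)$, $\nu=\|v-w\|_1$, and $P=\sum_i(v_i+w_i)$. Then $\nu\le P=O(m)$. Apply (2.4) with the exact vector $w$, with $\beta=0$, and with $s=\frac{\nu}{2\kappa P}\,\mathrm{sign}(w-v)$. This step decreases $f$ by at least $\nu^2/(4\kappa P)$. Therefore $\nu=O(\sqrt{\kappa m\xi})$, and in particular $\nu\le1/2$.

By (2.1), the vector $t=\tau(\mathbf M(y))^{p/2}$ equals $v^{1-1/\kappa}w^{1/\kappa}$. Each $t_i$ lies between $v_i$ and $w_i$, so $\|t-w\|_1$ and $\|t-v\|_1$ are at most $\nu$. Since $\mathbf Z(w,\mathbf M(y))=\mathbf I$, we get $\|\mathbf Z(t,\mathbf M(y))-\mathbf I\|\le\nu$.

Now (1.2) gives $\mathrm{dist}(t,\overline w)\le2S\nu$. The lemma follows because $\mathrm{dist}(\mathrm{Output}(y),t)\le\delta$. ∎

## Appendix C Equivalence of All Constant Exponents

*Proof of Corollary 1.* Theorem 1 lowers any exponent. For $p>2$, [Pad26, Theorem 1.5] raises the exponent from $2$ to $p$ using $O(p\log(p\sqrt m/\epsilon))$ leverage score computations of relative error $O(\epsilon/(p^2\sqrt n))$. A constant number of such reductions can be composed. It therefore suffices to treat $q<p\le\min\{2,4q/3\}$.

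Define $w(y)$ as in Section 2. As before, $w(y^*)=\overline w$. Passing from $y$ to $y+s$ multiplies the rows by $c^{1/q}$, where $\log c=(1-q/p)s$. By (1.2) with exponent $q$,
$$\mathrm{dist}(w(y+s),w(y))\le2\|\log c\|_\infty\le\tfrac12\|s\|_\infty.$$
Each step $y\leftarrow\log\widetilde w$ thus halves $\|y-y^*\|_\infty$, up to an additive $\delta$.

To start, let $w=\mathcal L_q(\mathbf A)$ have Lewis matrix $\mathbf M$, and let $t=w^{p/q}=\tau(\mathbf M)^{p/2}$. Then $t\le w$, and $t_i\ge(2m)^{-1/3}w_i$ whenever $w_i\ge1/(2m)$. The remaining rows have total weight at most $1/2$. Hence
$$\tfrac12(2m)^{-1/3}\mathbf I\preceq\mathbf Z(t,\mathbf M)\preceq\mathbf I.$$
By (1.2), one call gives a starting point within $O(\log(2m))$ of $y^*$. With $\delta\le\epsilon/4$, another $O(\log(m/\epsilon))$ steps suffice. ∎
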